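# Learning the Optimal Path and DNN Partition Under Link Jamming: Each Jammed Link Doubles the Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Collaborative edge inference divides a deep neural network (DNN) among the nodes of a network path. Huang, Zhang and Xu posed the problem of learning the path and the partition when speeds are unknown, paths are attacked and switching is costly. Their method learns each path separately, although a network with $m$ links can have $2^{\Omega(m)}$ paths. We study arbitrary networks and an attacker that jams any $k$ links per task. Known techniques give regret growing as $m^{k/2}$. We show that $k$ can be removed from the exponent of $m$ if the jammed links on the chosen path are reported. Over $T$ tasks with switching cost $\tau$, our algorithm B-BORDER has regret

$$\tilde O\big(2^km\sqrt T+(\tau\,4^km^2)^{1/3}T^{2/3}\big),$$

where $\tilde O$ hides factors polynomial in $k$ and $\log T$. A Reed–Solomon construction shows that the base 2 in the first term is optimal. Polynomial regret is possible on all networks if and only if $k=O(\log m)$. The reports are essential: for fixed $k$, learning requires $\Omega(m^k)$ tasks under end-to-end feedback and $\Omega(m^{k-1})$ tasks under first-failure feedback.

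## 1. Introduction

Many mobile applications rely on DNNs that are too expensive to run on the device itself. In collaborative edge inference, a task travels through relays to an edge server, and each node on the way evaluates some of the layers. The device must choose a path and a layer assignment, usually without knowing how fast the nodes and links are.

Huang, Zhang and Xu [1] formulated this as a bandit problem with stochastic delays, adversarial attacks and switching costs. They stated an $O(T^{3/4}\sqrt{\log T})$ regret bound for a fixed list of paths, each with its own parameters. Passing from a list to a large multi-hop network raises three difficulties.

**First**, the number $G$ of paths can be exponential in the number $m$ of links, so observations must be shared between paths. **Second**, jamming is not additive. A task is lost once, however many links of its path are jammed. An attacker that jams $k$ links at a time can therefore hide the best path in the joint behavior of about $m^k$ sets of links. **Third**, rarely observed sets cannot simply be ignored. If several links of a path tend to be jammed together, that path is *better* than its individual links suggest.

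In this paper, we show that the learner need not explore all these sets. It suffices to track the sets that it visits often and to reward paths that step one link outside them. The contributions are as follows.

- We bound the error of inclusion–exclusion, restricted to often-visited sets, by a bonus that is both observable and small on average (Propositions 1 and 2).
- We give an algorithm that learns the path and the partition on every network. Without switching costs its regret is $\tilde O(2^km\sqrt T)$. With switching costs it attains the optimal exponent $2/3$ of $T$ (Theorem 1).
- We prove a lower bound of $(2-\delta)^k\sqrt T$ on networks with $O_\delta(k)$ links, for every $\delta\in(0,1)$ (Theorem 2). We also show that $O(\log m)$ is exactly the range of attack budgets that allows polynomial regret (Theorem 3).
- We prove that no substantially shorter feedback gives such a guarantee (Theorem 4).

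**Table I. Comparison of approaches to learning under failures**

| | B-EXPUCB [1] | Cascading bandits [7] | Linear lifting [10], [11] | This paper |
|---|---|---|---|---|
| Failures | any paths | independent links | any $k$ links | any $k$ links |
| Failure feedback | end-to-end | first failed link | end-to-end | jammed links on the path |
| Unknown speeds, switching cost | yes | no | no | yes |
| Dependence on the network | $\mathrm{poly}(G)$ | $\mathrm{poly}(m)$ | $m^{k/2}\sqrt{\ln G}$ | $k2^km$ |

## 2. Related Work

**Collaborative Edge Inference.** Kang et al. [2] partition a DNN between two machines using known performance profiles. Unknown speeds are handled with linear bandits in [3], and for several users in [4]. Attacks were introduced in [5], and multi-hop paths and switching costs in [1]. We keep the reward, benchmark and switching cost of [1]. We depart from [1] by letting paths share speeds and attacks through their common links, and by adding a report of the jammed links on the chosen path.

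**Multi-armed Bandits.** Polynomial regret for routing is known when link losses add up [6] or links fail independently [7], [8]. Dependent outcomes with a nonlinear reward are much harder. Simchowitz, Jamieson and Recht [9] show that essentially all actions may have to be tried, even when every chosen item is observed. They ask when dependent instances allow one to avoid this. Chen, Han and Wang [10] obtain the rate $\tilde\Theta(\sqrt{m^kT})$ for degree-$k$ link functions under scalar feedback, with the action size fixed.

Our survival indicator is a polynomial of degree $k$ in the links of the path. Lifting to monomials as in [10] and applying a linear bandit algorithm [11] gives regret $O(\sqrt{m^kT\ln G})$. This is the best earlier guarantee we know for a $k$-link jammer, even with link reports. The lifted reward is sparse, but bounds for sparse signed rewards [12] retain a term linear in the ambient dimension, here about $m^k$.

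With switching costs, the exponent $2/3$ is unavoidable [13]. Gan [14] recently determined the logarithmic factor.

**Techniques.** We use exponential weights with optimistic estimates [15], blocking [16], and the confidence sets and determinant argument of [17]. Our bonus is inspired by the negative border in frequent itemset mining [18], and its weights come from Lubell's chain counting [19]. Corollary 1 uses the approximate inclusion–exclusion of Linial and Nisan [20]. Theorem 3 adapts the parity construction of [9], and Theorem 4 uses a planted parity distribution of the kind studied in [21]. The main new ingredients are the border estimator and the construction behind Theorem 2.

## 3. System Model

### 3.1 Problem Formulation

The network is a directed acyclic graph $(\mathcal V,\mathcal E)$ with $m$ links and no isolated nodes. Parallel links are allowed. Let $\mathcal G$ be a known set of $G\ge2$ paths from the device to the server, for example all of them. We identify a path with its set of links, so $\ln G\le m$. Node speeds $p_v$ and link rates $b_e$ are unknown.

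Tasks $t=1,\dots,T$ may use different DNNs. After seeing the DNN of task $t$, the learner chooses a path $g^t$ and a layer assignment on it. The assignment fixes the workload of each node and the data sent over each link. The delay is the sum of the resulting processing and transmission times. A delivered task earns the deadline $D$ minus its delay. Each change of path costs $\tau\ge0$.

For task $t$, the attacker jams a set $A^t\subseteq\mathcal E$ of at most $k$ links, where $k\ge1$ is known. Path $g$ delivers the task exactly when

$$a^t(g)=\mathbf 1\{A^t\cap g=\emptyset\}$$

equals one. The DNNs and attack sets are arbitrary but fixed in advance.

After each task the learner receives the *report* $A^t\cap g^t$. For instance, receivers on the reserved path may sense their channels and signal interference over a control channel. A report names at most $k$ links. If the task is delivered, the learner also observes its end-to-end reward plus independent, centered, 1-sub-Gaussian noise. Individual speeds are never observed.

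**Objective.** The learner seeks to maximize its total reward minus its total switching cost.

## 4. Structural Results of Path Survival

We first study a single task. Fix an attack set $A$ with $|A|\le k$. Inclusion–exclusion gives

$$\mathbf 1\{A\cap g=\emptyset\}=\sum_{S\subseteq A\cap g}(-1)^{|S|}.\tag{1}$$

More generally, consider any reward of the form

$$y(g)=\sum_{S\subseteq A\cap g}\phi(g,S),\qquad |\phi(g,S)|\le c_{|S|},\tag{2}$$

where $c_0,\dots,c_k\ge0$ are not all zero. Define

$$\Lambda=\sum_{j=0}^k\binom kjc_j,\qquad \omega_s=\Lambda\Big/\binom ks,\qquad W=(k+2)\Lambda.$$

For (1) we have $\Lambda=2^k$. Grouping the subsets of $A$ by size shows that

$$\sum_{S\subseteq A}\big(c_{|S|}+\omega_{|S|}\big)\le W.\tag{3}$$

Suppose the learner draws its path from a distribution $P$. Write $P[S]$ for the probability that this path contains $S$. The term of (2) indexed by $S$ is revealed with probability $P[S]$.

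Fix a threshold $\beta\in(0,1]$. Call $S$ *frequent* if $P[S]\ge\beta$, and *rare* otherwise. The empty set is frequent. The part of $y$ that can be estimated with bounded importance weights is

$$\tilde y(g)=\sum_{S\subseteq A\cap g,\ S\text{ frequent}}\phi(g,S).$$

Say that $g$ *escapes at* $S$ if $S\subseteq g$, the set $S$ is frequent, and $S\cup\{e\}$ is rare for some link $e\in g$. Let $\mathrm{esc}(g,S)$ be the indicator of this condition. The link $e$ is **not required to be jammed**, so the learner can evaluate the indicator without visiting $e$. Define the *border bonus*

$$\Delta(g)=\sum_{S\subseteq A\cap g}\omega_{|S|}\,\mathrm{esc}(g,S).$$

Only frequent sets contribute to $\Delta$. Our first result shows that it nevertheless covers every rare term.

**Proposition 1.** For every path $g$, $\;|y(g)-\tilde y(g)|\le\Delta(g)$.

*Proof.* Let $Z\subseteq A\cap g$ be rare, and order its elements uniformly at random. The empty prefix is frequent and the full prefix is rare. Hence some frequent prefix is followed by a rare one, and $g$ escapes at that frequent prefix. A given $S\subseteq Z$ is a prefix with probability $1/\binom{|Z|}{|S|}$. Therefore

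$$1\le\sum_{S\subseteq Z}\mathrm{esc}(g,S)\Big/\binom{|Z|}{|S|}.$$

Multiply by $c_{|Z|}$ and sum over all rare $Z\subseteq A\cap g$. The left side is then at least $|y(g)-\tilde y(g)|$.

A set $S$ of size $s$ has at most $\binom{k-s}{j-s}$ supersets of size $j$ in $A\cap g$. The coefficient of $\mathrm{esc}(g,S)$ on the right side is thus at most

$$\sum_{j=s}^kc_j\frac{\binom{k-s}{j-s}}{\binom js}=\sum_{j=s}^kc_j\frac{\binom kj}{\binom ks}\le\omega_s.\qquad\blacksquare$$

The bonus may be large on an unexplored path. Our second result shows that the learner's own path collects little of it.

**Proposition 2.** $\mathbb E_{g\sim P}\,\Delta(g)\le m\beta W$.

*Proof.* A path that escapes at $S$ contains one of at most $m$ rare sets $S\cup\{e\}$. This has probability at most $m\beta$. Multiply by $\omega_{|S|}$, sum over $S\subseteq A$, and apply (3). ∎

The union bound runs over a single extra link. This is why the analysis pays a factor $m$ in place of $m^k$.

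## 5. Learning Under Incomplete Information

We now cast the problem as a bandit problem, present the algorithm and bound its regret.

### 5.1 Group Linear Bandits with Link Attacks and Switching Cost

Let $\theta=(1,(-1/p_v)_v,(-1/b_e)_e)\in\mathbb R^d$, where $d=1+|\mathcal V|+m\le2m+2$. Represent an assignment by the vector $x$ that lists $D$, the node workloads and the link data sizes. The deadline minus the delay is then $\langle\theta,x\rangle$.

Let $\mathcal X^t_g$ be the finite nonempty set of assignment vectors for task $t$ on path $g$. We normalize so that $\langle\theta,x\rangle$ and all coordinates of $\theta$ and $x$ lie in $[-1,1]$. The learner's assignment is $x^t$, and its noisy observation on a delivered task is $o^t$.

**Optimal Benchmark.** As in [1], the benchmark keeps one path and uses the best assignment for each task. Put $v^t(g)=\max_{x\in\mathcal X_g^t}\langle\theta,x\rangle$.

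**Regret.** The total regret is

$$\mathrm{Reg}(T)=\max_{\gamma\in\mathcal G}\ \mathbb E\Big[\sum_{t=1}^T\big(a^t(\gamma)v^t(\gamma)-a^t(g^t)\langle\theta,x^t\rangle\big)+\tau\sum_{t=2}^T\mathbf 1\{g^t\ne g^{t-1}\}\Big].$$

For a given network and budget, $\mathrm{Reg}^*(T)$ denotes its minimax value.

### 5.2 B-BORDER Algorithm

Split the tasks into consecutive blocks of length $B\le T$, the last possibly shorter. Write $\|x\|_M=\sqrt{x^\top Mx}$.

**Algorithm 1: B-BORDER**

*Initialization.* Let $P_1$ be uniform on $\mathcal G$. Take $c_j=1$ for all $j$, and set

$$\beta=\sqrt{\frac{B\ln G}{3mT}},\qquad \eta=\frac\beta W,\qquad \Gamma=d\ln(1+T),\qquad \alpha=\sqrt d+\sqrt{\Gamma+2\ln T}.$$

*For each block $n=1,2,\dots$:*

1. Compute $M_n=I+\sum x^t(x^t)^\top$ and $\hat\theta_n=M_n^{-1}\sum o^tx^t$, summing over the delivered tasks of earlier blocks.
2. Draw $g_n\sim P_n$ and use $g^t=g_n$ throughout the block.
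3. For each task $t$ in the block and each path $g$, let $U^t(g)$ be the value
$$\max_{x\in\mathcal X^t_g}\big(\langle\hat\theta_n,x\rangle+\alpha\|x\|_{M_n^{-1}}\big)$$
clipped to $[-1,1]$. Play a maximizer $x^t$ for the path $g_n$. Set $\phi^t(g,S)=(-1)^{|S|}U^t(g)$.
4. After the report for task $t$, compute for every $g$
$$\hat y^t(g)=\sum_{\substack{S\subseteq A^t\cap g_n\cap g\\ S\text{ frequent}}}\frac{\phi^t(g,S)+\omega_{|S|}\,\mathrm{esc}(g,S)}{P_n[S]}.\tag{4}$$
Frequent sets and escapes are defined by $P_n$ and $\beta$.
5. At the end of the block, set $P_{n+1}(g)\propto P_n(g)\exp\big(\frac\eta B\sum_{t\text{ in block }n}\hat y^t(g)\big)$.

**Path Selection.** Each report updates the weights of all paths. The bonus moves weight toward paths that the current distribution cannot evaluate, so no uniform exploration is needed.

**Assignment Selection.** The assignment is optimistic with respect to one estimate of $\theta$, shared by all paths.

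**Variable Update.** This estimate is frozen within a block. Consequently $U^t$ does not depend on the path drawn for that block.

### 5.3 Regret Analysis

Two lemmas treat the attacks and the unknown speeds in turn. All remaining proofs are in the Appendix.

**Lemma 1.** Let $\mathcal G$ be any family of $G\ge2$ subsets of an $m$-element set. Let $y^t$ be rewards of the form (2), with sets $A^t$ of size at most $k$ and coefficients $\phi^t$ obeying common bounds $c_j$. Suppose that $A^t$ and $\phi^t$ are determined before the block containing $t$ begins. Then Steps 2, 4 and 5, with $\omega_s$ and $W$ computed from these $c_j$, ensure for every $\gamma\in\mathcal G$ that

$$\mathbb E\sum_{t=1}^T\big(y^t(\gamma)-y^t(g^t)\big)\le2W\sqrt{3mBT\ln G}.$$

**Lemma 2.** With probability at least $1-1/T$, we have $U^t(g)\ge v^t(g)$ for all $t$ and $g$, and

$$\sum_{t=1}^Ta^t(g^t)\big(U^t(g^t)-\langle\theta,x^t\rangle\big)\le2B\Gamma+4\alpha\sqrt{2T\Gamma}.$$

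Together they give the main upper bound.

**Theorem 1.** Let $H=k2^k\sqrt{m\ln G}+m\ln(1+T)$ and $B=\min\{T,\,1+\lfloor(\tau^2T/H^2)^{1/3}\rfloor\}$. On every network, for every sequence of DNNs and every attacker with budget $k$, B-BORDER satisfies

$$\mathrm{Reg}(T)=O\big(H\sqrt T+\tau^{1/3}H^{2/3}T^{2/3}\big),$$

with an absolute implied constant.

For constant $k$ and $\tau=0$, the bound is $O(m\sqrt T\log T)$, the same order as the usual LinUCB bound without attacks. When $\tau=0$ we have $B=1$, so the proof also covers an attacker that reacts to earlier paths.

If a fixed accuracy suffices, larger budgets can be tolerated.

**Corollary 1.** Let $k\ge2$ and $\varepsilon\in(0,1)$. With different coefficients $\phi^t$, Theorem 1 holds with $2^k$ replaced by $(2k+1)^{\lceil\sqrt k\log_2(2/\varepsilon)\rceil}$ and an additional term $2\varepsilon T$.

For fixed $\varepsilon$ and $\tau$, polynomially many tasks thus give average regret $3\varepsilon$ for budgets up to order $(\log m/\log\log m)^2$.

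Lemma 1 uses no property of paths. It therefore also covers compromised nodes and general combinatorial semi-bandits.

**Corollary 2.** Let $\mathcal G$ be any family of $G\ge2$ subsets of $m$ items. In each round an adversary marks at most $k$ items, and the learner sees the marked items in its chosen set. Let the reward be any known $[-1,1]$-valued function of the chosen set and its marked items. Without switching costs, regret $O(k3^k\sqrt{mT\ln G})$ against the best set is achievable.

In particular, the Best-of-$K$ problem of [9] has regret $O_k(\sqrt{KmT\log m})$ when each user likes at most $k$ items, whatever the correlations.

## 6. Lower Bounds

We now show that the main features of Theorem 1 cannot be improved.

### 6.1 Setup

All instances are chains of hops, each hop consisting of parallel links, and all paths are allowed. We take $D=1$, unit speeds and rates, and total workload $1/4$. All data sizes are equal and chosen so that transmission takes total time $1/4$. Every delivered task then earns $1/2$, and there is no noise. Theorems 2–4 hold even when the speeds are known and $\tau=0$.

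For $\tau=1$, the exponent $2/3$ is already optimal with two parallel links and $k=2$. Dekel et al. [13] prove regret $\Omega(T^{2/3}/\log T)$ for two arms with unit switching cost and oblivious losses in $[0,1]$. Their bound transfers by jamming each link independently with probability equal to its loss.

### 6.2 Impact of the Attack Budget

A set of $k$ jammed links splits the paths into at most $2^k$ classes. By analogy with a $2^k$-armed bandit, one might expect regret $\sqrt{2^kT}$. In fact the factor $2^k$ belongs outside the square root.

**Theorem 2.** For every $\delta\in(0,1)$ there is a constant $C$ with the following property. For every $k\ge C$, some network with at most $Ck$ links satisfies

$$\mathrm{Reg}^*(T)\ge(2-\delta)^k\sqrt T\qquad\text{for all }T\ge C^k.$$

Taking $T=\lceil C^k\rceil$ rules out every bound $b^k\,\mathrm{poly}(m,\log T)\sqrt T$ with $b<2$. Theorems 1 and 2 therefore determine the exact exponential rate in $k$ when switching is free.

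Accepting a worse exponent of $T$ does not remove the exponential dependence.

**Theorem 3.** For every $c\in(0,1)$ there is an integer $w$ such that, for every $k\ge w$, some network with at most $k$ links satisfies

$$\sup_T\ \mathrm{Reg}^*(T)/T^{1-c}\ge2^{\lfloor k/w\rfloor-3}.$$

Consequently, fix $\tau$ and a budget function $k(m)\le m$. Regret $\mathrm{poly}(m)\,T^{1-c}$, for some constant $c>0$, is achievable on all networks if and only if $k(m)=O(\log m)$.

### 6.3 Impact of the Feedback

Suppose the report is replaced by any function of $(g^t,A^t)$ that takes at most $R$ values and reveals whether the task was delivered. End-to-end feedback has $R=2$. Reporting the first jammed link, or the number of jammed links, has $R\le m+1$.

**Theorem 4.** For all integers $k,q\ge1$ there is a network with $m=2kq$ links on which every such feedback satisfies

$$\mathrm{Reg}^*(T)\ge2^{-k-3}\,T\qquad\text{for all }T\le q^k/(4R).$$

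For fixed $k$, bringing the average regret below $2^{-k-3}$ thus takes $\Omega(m^k)$ tasks with end-to-end feedback and $\Omega(m^{k-1})$ with first-failure feedback. With full reports and fixed $\tau$, Theorem 1 needs only $O(m^2\log^2m)$ tasks.

## 7. Conclusion

A path and a DNN partition can be learned on any network against a $k$-link jammer, with regret exponential only in $k$. Without switching costs, the optimal base of this exponential is 2. Polynomial regret extends exactly to logarithmic budgets, and it requires feedback much richer than the first failure.

Several questions remain. We have not determined the best base in the switching term, and B-BORDER needs to know $k$. The guarantees are also statistical, since the algorithm keeps one weight per path. A polynomial-time version is unlikely in general: for $k=2$, finding the best path in a chain of two-link hops is the NP-hard minimum 2-satisfiability problem [22]. Efficient algorithms for approximate benchmarks would be a natural next step.

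## Appendix

### Proof of Lemma 1

Note that $\beta\le1$, because $B\le T$ and $\ln G\le m$. Fix a task $t$ in block $n$, and let $\mathbb E_n$ denote expectation given the history before that block. Under this conditioning, the only random quantity in (4) is $g_n$.

*Mean.* A set $S$ lies in $g_n$ with probability $P_n[S]$. Hence $\mathbb E_n\hat y^t(g)=\tilde y^t(g)+\Delta^t(g)$. By Proposition 1, this lies between $y^t(g)$ and $y^t(g)+2\Delta^t(g)$. Proposition 2 then gives

$$\mathbb E_n\hat y^t(\gamma)\ge y^t(\gamma),\qquad \mathbb E_n\langle P_n,\hat y^t\rangle\le\mathbb E_n\,y^t(g_n)+2m\beta W.\tag{5}$$

*Size.* By (3), $|\hat y^t(g)|\le W/\beta=1/\eta$.

*Second moment.* By the Cauchy–Schwarz inequality and (3),

$$\hat y^t(g)^2\le W\sum_{S\subseteq A^t,\ S\text{ frequent}}\big(c_{|S|}+\omega_{|S|}\big)\frac{\mathbf 1\{S\subseteq g\}\,\mathbf 1\{S\subseteq g_n\}}{P_n[S]^2}.$$

When $g$ and $g_n$ are drawn independently from $P_n$, each fraction has mean one. Thus

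$$\mathbb E_n\langle P_n,(\hat y^t)^2\rangle\le W^2.\tag{6}$$

*Exponential weights.* Let $z_n=\frac\eta B\sum_{t\text{ in block }n}\hat y^t$. Then $|z_n|\le1$ and $z_n^2\le\frac{\eta^2}B\sum_{t\text{ in block }n}(\hat y^t)^2$. Telescoping the normalizing constants, and using $\exp(z)\le1+z+z^2$ for $|z|\le1$, we get

$$\sum_nz_n(\gamma)-\ln G\le\sum_n\ln\langle P_n,\exp(z_n)\rangle\le\sum_n\langle P_n,z_n+z_n^2\rangle.$$

Multiply by $B/\eta$, take expectations, and apply (5) and (6):

$$\mathbb E\sum_t\big(y^t(\gamma)-y^t(g^t)\big)\le\frac{B\ln G}\eta+\eta W^2T+2m\beta WT\le W\Big(\frac{B\ln G}\beta+3m\beta T\Big).$$

Substituting $\beta$ completes the proof. ∎

### Proof of Lemma 2

Put $z^t=a^t(g^t)x^t$ and $M^t=I+\sum_{s<t}z^s(z^s)^\top$. Since $\|z^s\|_2^2\le d$, the trace of $M^t$ is at most $d(1+T)$. Hence $\ln\det M^t\le\Gamma$ for all $t\le T+1$.

We use [17, Theorem 2]. It states that for ridge regression with regularizer 1, adaptively chosen features and conditionally 1-sub-Gaussian noise, with probability at least $1-\delta$ the estimate $\hat\theta$ and design matrix $M$ satisfy at all times

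$$\|\hat\theta-\theta\|_M\le\|\theta\|_2+\sqrt{\ln\det M+2\ln(1/\delta)}.$$

Apply it to the features $z^t$ with $\delta=1/T$. On the resulting event, $|\langle\hat\theta_n-\theta,x\rangle|\le\alpha\|x\|_{M_n^{-1}}$ for all $n$ and $x$. This gives $U^t(g)\ge v^t(g)$. It also bounds the $t$-th summand of the lemma by $\min\{2,\,2\alpha\|z^t\|_{M_n^{-1}}\}$, where $n$ is the block of $t$.

Call block $n$ *bad* if $\det M_{n+1}>4\det M_n$. There are at most $\Gamma$ bad blocks, and together they contribute at most $2B\Gamma$.

In any other block, the eigenvalues of $M_n^{-1/2}M^tM_n^{-1/2}$ are at least 1 and have product at most 4. So $M^t\preceq4M_n$, and the summand is at most $4\alpha\min\{1,\|z^t\|_{(M^t)^{-1}}\}$. Finally,

$$\sum_t\min\{1,\|z^t\|^2_{(M^t)^{-1}}\}\le2\sum_t\ln\big(1+\|z^t\|^2_{(M^t)^{-1}}\big)=2\ln\det M^{T+1}\le2\Gamma.$$

By the Cauchy–Schwarz inequality, these blocks contribute at most $4\alpha\sqrt{2T\Gamma}$. ∎

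### Proof of Theorem 1

By (1), the coefficients in Step 3 give $y^t(g)=a^t(g)U^t(g)$. They satisfy the hypotheses of Lemma 1 with $W=(k+2)2^k$. The reward regret of task $t$ against $\gamma$ equals

$$a^t(\gamma)\big(v^t(\gamma)-U^t(\gamma)\big)+\big(y^t(\gamma)-y^t(g^t)\big)+a^t(g^t)\big(U^t(g^t)-\langle\theta,x^t\rangle\big).\tag{7}$$

Lemma 1 bounds the expected sum of the middle terms. On the event of Lemma 2, the first terms are nonpositive and the last terms sum to $O(\Gamma\sqrt{BT})$, since $\alpha=O(\sqrt\Gamma)$ and $B\le T$. Outside that event, the first and last terms total at most $4T$, which adds at most 4 in expectation. The reward regret is therefore $O(H\sqrt{BT})$.

Let $B_0=(\tau^2T/H^2)^{1/3}$. Since $B\le1+B_0$,

$$H\sqrt{BT}\le H\sqrt T+\tau^{1/3}H^{2/3}T^{2/3}.$$

The switching cost vanishes if $\tau=0$ or $B=T$. Otherwise it is at most $\tau T/B\le\tau T/B_0=\tau^{1/3}H^{2/3}T^{2/3}$. ∎

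### Proofs of Corollaries 1 and 2

For Corollary 1, let $J=\lceil\sqrt k\log_2(2/\varepsilon)\rceil$, and let $\mathsf T_J$ be the Chebyshev polynomial of degree $J$. Define

$$p(a)=\mathsf T_J\Big(\frac{k-a}{k-1}\Big)\Big/\mathsf T_J\Big(\frac k{k-1}\Big).$$

For $x\ge1$ we have $\mathsf T_J(x)\ge\frac12(x+\sqrt{x^2-1})^J$. The denominator is thus at least $\frac12(1+k^{-1/2})^J\ge1/\varepsilon$. So $p(0)=1$, and $|p(a)|\le\varepsilon$ for $1\le a\le k$.

Write $p(a)=\sum_j\pi_j\binom aj$, where $\pi_j$ is the $j$-th forward difference of $p$ at 0. Then $|\pi_j|\le2^j$ for $j\le k$, and $\pi_j=0$ for $j>J$. Use $\phi^t(g,S)=\pi_{|S|}U^t(g)$ and $c_j=|\pi_j|$. This gives $\Lambda\le(2k+1)^J$ and $|y^t(g)-a^t(g)U^t(g)|\le\varepsilon$. The decomposition (7) now has error at most $2\varepsilon$ per task, and the rest of the proof is unchanged.

For Corollary 2, write the reward as $r(g,A\cap g)$ and set $\phi(g,S)=\sum_{Z\subseteq S}(-1)^{|S\setminus Z|}r(g,Z)$. Möbius inversion gives (2) with $c_j=2^j$, so $\Lambda=3^k$. Apply Lemma 1 with $B=1$. ∎

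### Preliminaries for the Lower Bounds

We draw attack sets independently from a distribution. If a learner has a given expected regret against a fixed path under such attacks, then some deterministic attack sequence forces at least that regret.

We use three standard facts. First, if $\mu$ and $\mu'$ have the same support and $\mu'\ge\mu/2$, then

$$\mathrm{KL}(\mu\|\mu')\le2\sum(\mu'-\mu)^2/\mu.\tag{8}$$

Second, the divergence between two laws of the learner's transcript is the expected sum, under the first law, of the divergences of the individual reports. Third, by the inequalities of Pinsker and Jensen, an average divergence of at most $K$ implies an average total variation distance of at most $\sqrt{K/2}$.

### Proof of Theorem 2

Fix an odd integer $r$, put $\ell=2r$, and take a prime $q\ge2\cdot8^\ell$. A *segment* has $\ell$ hops, each with $q$ links labeled by $\mathbb F_q$. A path through it is a word in $\mathbb F_q^\ell$. An attack that jams one link per hop is also such a word. The report is the set of positions where the two words agree.

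Let $\mathcal C\subseteq\mathbb F_q^\ell$ be the Reed–Solomon code obtained by evaluating the polynomials of degree less than $r$ at $\ell$ distinct points. Any $r$ coordinates of a uniform codeword are uniform and determine the codeword.

*Step 1: under a uniform attack from $\mathcal C$, the best paths are exactly the codewords.* For a path $g$, let $a_c$ be its number of agreements with $c\in\mathcal C$. Each set of $r$ positions matches exactly one codeword, so $\sum_c\binom{a_c}r=\binom\ell r$. As $r$ is odd, for $a\ge r$ we have

$$\sum_{j\ge r}(-1)^j\binom aj=-\binom{a-1}{r-1}=-\frac ra\binom ar.\tag{9}$$

By (1), the survival probability of $g$ is

$$\sum_{j<r}(-1)^j\binom\ell jq^{-j}-q^{-r}\sum_{c:\,a_c\ge r}\frac r{a_c}\binom{a_c}r.$$

The last sum is at least $\frac r\ell\binom\ell r$, with equality exactly when $g\in\mathcal C$. Every survival probability is positive, being at least $1-\ell/q$.

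*Step 2: a perturbation invisible on fewer than $r$ hops.* Give the real functions on $\mathcal C$ the counting inner product. Let $L$ be the span of those that depend on fewer than $r$ coordinates. It is translation invariant, contains the constants, and has dimension at most $2^\ell q^{r-1}$.

Let $f$ be the orthogonal projection onto $L^\perp$ of the indicator of the zero codeword. By translation invariance, all diagonal entries of the projector are equal. Taking its trace gives

$$\sum_cf(c)^2=f(0)=\rho,\qquad\text{where }\rho=1-\frac{\dim L}{q^r}\ge\frac45.$$

Also $\sum_cf(c)=0$, and $|f(c)|\le\sqrt{\rho-\rho^2}\le\rho/2$ for $c\ne0$.

Let $u,g\in\mathcal C$, and give each attack $A\in\mathcal C$ the signed weight $f(A-u)$. The attacks that agree with $g$ on a set $S$ of positions have total weight $0$ if $|S|<r$, and $f(g-u)$ if $|S|\ge r$. By Möbius inversion, the attacks whose agreement set is exactly $Z$ have total weight $f(g-u)\,\xi(Z)$, where

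$$\xi(Z)=\sum_{S\supseteq Z,\ |S|\ge r}(-1)^{|S\setminus Z|}.$$

By (9), $\xi(\emptyset)=-\kappa$, where $\kappa=\binom{\ell-1}{r-1}\ge2^{\ell-1}/\ell$.

Let $\mu(Z)$ be the probability that a codeword path receives the report $Z$ under the uniform attack. There are three cases:

- If $|Z|=\ell$, then $\mu(Z)=q^{-r}$ and $\xi(Z)=1$.
- If $r\le|Z|<\ell$, then $\mu(Z)=\xi(Z)=0$.
- If $|Z|<r$, then $\mu(Z)\ge q^{-|Z|}(1-\ell/q)\ge q^{1-r}/2$ and $|\xi(Z)|\le2^\ell$.

Summing over the support of $\mu$,

$$\sum_Z\xi(Z)^2/\mu(Z)\le q^r+2\cdot8^\ell q^{r-1}\le2q^r.\tag{10}$$

*Step 3: segments in series.* Join $h=\lfloor k/\ell\rfloor\ge1$ segments. The network has at most $qk$ links, and each attack jams $h\ell\le k$ of them. Let $Q=|\mathcal C^h|=q^{rh}$ and assume $T\ge Q^8$. Define

$$F(c_1,\dots,c_h)=\prod_if(c_i),\qquad \zeta=\frac{2^{-h/2}}{4\sqrt T}.$$

Let $\nu_0$ be uniform on $\mathcal C^h$. For $u\in\mathcal C^h$, define on $\mathcal C^h$

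$$\nu_u(A)=1/Q+(-1)^h\zeta F(A-u).$$

Since $\sum F=0$, $|F|\le1$ and $\zeta\le Q^{-4}$, this is a distribution with $\nu_u\ge\nu_0/2$.

Under $\nu_0$, all paths in $\mathcal C^h$ have the same survival probability. By Step 1 every other path is strictly worse. It is worse by at least $1/Q$, since all probabilities are multiples of $1/Q$.

Passing to $\nu_u$ changes the survival probability of $g\in\mathcal C^h$ by $\zeta\kappa^hF(g-u)$, by Step 2. It changes that of any other path by at most $\zeta Q\le1/Q$. Hence, under $\nu_u$, the survival probability of $u$ exceeds that of every other path by at least

$$\zeta(\kappa\rho)^h/2.\tag{11}$$

*Step 4: the learner cannot find $u$.* Consider one play of $g\in\mathcal C^h$. By (8) and (10), the divergence between its reports under $\nu_0$ and $\nu_u$ is at most $2\zeta^2F(g-u)^2\,2^hQ$. Since $\sum F^2\le1$, the average over $u$ is at most $2\zeta^22^h=1/(8T)$.

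For a path outside $\mathcal C^h$, data processing bounds the divergence by $\mathrm{KL}(\nu_0\|\nu_u)\le2Q\zeta^2\le Q/(8T)$.

If the learner's regret under $\nu_0$ exceeds $Q\sqrt T$, then (12) below already holds for this learner. Otherwise it makes at most $2Q^2\sqrt T$ plays outside $\mathcal C^h$ in expectation, since each costs at least $1/(2Q)$. The average transcript divergence is then at most

$$\frac18+\frac{Q^3}{4\sqrt T}\le\frac15.$$

The average total variation distance is therefore below $1/3$.

Under $\nu_0$, the expected fraction of tasks sent on $u$, averaged over $u$, is at most $1/Q<1/6$. So for some $u$, the expected fraction under $\nu_u$ is at most $1/2$. A delivered task earns $1/2$, and (11) yields

$$\mathrm{Reg}^*(T)\ge\frac T8\,\zeta(\kappa\rho)^h\ge\frac1{32}\Big(\frac\kappa2\Big)^h\sqrt T.\tag{12}$$

Finally, $(\kappa/2)^{1/\ell}\ge2(4\ell)^{-1/\ell}$. Choose $r$ so large that this exceeds $2-\delta/2$. Then (12) is at least $(2-\delta)^k\sqrt T$ for all large $k$. Since $Q^8\le q^{4k}$, any sufficiently large $C\ge q^4$ works. ∎

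### Proof of Theorem 3

Let $w=2^{\lceil2/c\rceil}$ and $n=\lfloor k/w\rfloor$. Take $n$ hops with $w$ links each, so that the budget covers every link. Under $\nu_0$, each link is jammed independently with probability $1/2$. For a path $u$, let $\nu_u$ be $\nu_0$ conditioned on an even number of links of $u$ being jammed.

Under $\nu_u$, the path $u$ survives with probability $2^{1-n}$. Any other path omits a link of $u$. Its report therefore has the same law as under $\nu_0$, and it survives with probability $2^{-n}$.

Let $T=w^n/2$. Under $\nu_0$, some path $u$ is never played with probability at least $1/2$. The same holds under $\nu_u$, since the two transcripts have the same law until $u$ is played. Thus $\mathrm{Reg}^*(T)\ge2^{-n-2}T$. As $T^c\ge4^n/2$, the first claim follows.

Appending unjammed single-link hops brings the number of links up to any $m\ge k$ without affecting the argument. Polynomial regret on all networks therefore forces $k(m)=O(\log m)$. Theorem 1 gives the converse. ∎

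### Proof of Theorem 4

Take $k$ groups of $q$ hops, each hop having two links labeled $\pm1$. Paths are vectors in $\{\pm1\}^{kq}$. Under $\nu_0$, independently for each group $j$, the attacker draws a uniform hop $I_j$ of that group and a uniform sign $\sigma_j$. It jams link $-\sigma_j$ of hop $I_j$.

For a path $u$, put $\chi_u=\prod_j\sigma_ju_{I_j}$, and let $\nu_u$ have density $1+\chi_u/2$ with respect to $\nu_0$. Under $\nu_u$, a path $g$ survives with probability $2^{-k}(1+\psi(u,g)/2)$, where

$$\psi(u,g)=\prod_{j=1}^k\Big(\frac1q\sum_{i\in\text{group }j}u_ig_i\Big)\in[-1,1],\qquad\psi(u,u)=1.$$

Let $u$ be uniform. The $q^k$ monomials $\prod_ju_{I_j}$ are orthonormal. So for any event $E$ determined by the attack,

$$\mathbb E_u\big(\mathbb E_{\nu_0}[\mathbf 1_E\chi_u]\big)^2=q^{-2k}\sum_I\Big(\mathbb E_\sigma\Big[\mathbf 1_E\prod_j\sigma_j\Big]\Big)^2\le q^{-k}\nu_0(E).$$

For any chosen path, the feedback partitions the attacks into at most $R$ events. By (8), the divergence of one report, averaged over $u$, is at most $Rq^{-k}/2$. For $T\le q^k/(4R)$, the average transcript divergence is at most $1/8$. The average total variation distance is then at most $1/4$.

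Under $\nu_0$, the path $g^t$ is independent of $u$, so $\psi(u,g^t)$ has mean zero. Under $\nu_u$, its mean averaged over $u$ is therefore at most $1/2$. The average regret against $u$ on each task is at least

$$\tfrac12\cdot2^{-k}\cdot\tfrac12\big(1-\tfrac12\big)=2^{-k-3}.\qquad\blacksquare$$
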